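# Highest Density Region Prediction for Stationary Data Without Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A prediction region is constructed for an $m\times1$ response $\boldsymbol y_f$ from its predictors $\boldsymbol x_f$ and $n$ earlier cases. If the cases are strictly stationary, the coverage is at least $1-\delta$ for every $n\ge3$. If the response also has a density given the predictors and the past, then the conditional coverage tends to $1-\delta$, and the ratio of the volume to that of the conditional highest density region tends to 1, both in probability. No regression model, moments, smoothness, elliptical symmetry, mixing, or ergodicity is assumed.

These limits follow from a finite sample oracle inequality whose remainder has the best possible order, even for iid data. A variant is asymptotically valid and optimal for fixed designs with iid errors from any density, given consistent sequential point predictions. For some samples the region is all of $\mathbb R^m$, which is unavoidable under the coverage guarantee.

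KEY WORDS: conformal prediction, Hellinger distance, multivariate regression, oracle inequality, prediction region, time series.

## 1. Introduction

This paper removes the model assumptions from the main theorem of Olive (2015). That theorem concerns the model

$$\boldsymbol y_i=\boldsymbol\mu(\boldsymbol x_i)+\boldsymbol e_i \tag{1}$$

with $\boldsymbol x_i\in\mathbb R^p$, $\boldsymbol y_i\in\mathbb R^m$, and iid errors that have a nonsingular covariance matrix. The region is a hyperellipsoid centered at $\hat{\boldsymbol y}_f$ whose cutoff is a quantile of the Mahalanobis distances of the residuals. Olive's Theorem 2 states that a) about $100(1-\delta)\%$ of the training cases are covered, b) the coverage of $\boldsymbol y_f$ tends to $1-\delta$ if the fit is consistent, and c) the volume is then asymptotically minimal if the errors are elliptically contoured with a hyperellipsoid as highest density region.

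Here the cases $(\boldsymbol x_t,\boldsymbol y_t)$ form a strictly stationary sequence, which may be taken to be indexed by all integers. Cases $1,\dots,n$ are observed, $(\boldsymbol x_f,\boldsymbol y_f)$ is case $n+1$, and $0<\delta<1$. Let $\mathcal F_t$ be generated by $\boldsymbol x_t$ and all cases before $t$. Say that the process *has a conditional pdf* if the distribution $F_t$ of $\boldsymbol y_t$ given $\mathcal F_t$ almost surely has a probability density function $f_t$.

Write $|A|$ for the volume of $A$, and let $v_t(u)$ be the smallest volume of a set with $F_t(A)\ge u$. Thus $v_t(1-\delta)$ is the volume of the conditional highest density region. See Hyndman (1996). A region will be judged by the loss

$$L_t(A)=\big|F_t(A)-(1-\delta)\big|+\Big[\sup_{|B|\le|A|}F_t(B)-F_t(A)\Big]. \tag{2}$$

The first term is the error in conditional coverage. The second is the coverage lost relative to the best set of the same volume.

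The function $\Gamma(v)=\sup_{|B|\le v}F_t(B)$ is the integral over $(0,v)$ of the decreasing rearrangement of $f_t$. It is continuous and strictly increasing while below 1, so its inverse $v_t$ is positive and continuous on $(0,1)$. Since $|\Gamma(|A|)-(1-\delta)|\le L_t(A)$,

$$L_t(A)\le\eta<\min(\delta,1-\delta)\quad\text{implies}\quad v_t(1-\delta-\eta)\le|A|\le v_t(1-\delta+\eta). \tag{3}$$

The main result, Theorem 3, gives one nonrandomized region $\mathcal A_n$ with coverage at least $1-\delta$ for every stationary process. For every stationary process with a conditional pdf, it also has $EL_{n+1}(\mathcal A_n)\to0$, with an explicit bound containing no mixing coefficient. Three examples summarize the closest earlier work.

**Example 1.** For iid cases, conformal prediction gives finite sample coverage. It approaches the highest density region when combined with a good density estimator. See Lei and Wasserman (2014), Izbicki, Shimizu, and Stern (2022), and Angelopoulos, Barber, and Bates (2024, Section 5.3). Ohn (2026) gives a minimax theory for such regions, Henderson, Mazoyer, and Gamboa (2024) study conformal hyperellipsoids, and Sampson and Chan (2024) use a density estimate of the residuals. The finite sample guarantees rest on exchangeability.

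**Example 2.** For dependent cases, Polonik and Yao (2000) estimate conditional minimum volume regions within a given class of sets, under mixing conditions. Oliveira, Orenstein, Ramos, and Romano (2024) and Barber and Pananjady (2025) bound the undercoverage of split conformal prediction by measures of dependence. Gibbs and Candès (2021) adjust the level after each case and control the long run frequency of misses on any sequence. That frequency guarantee does not concern a specified time or the volume.

**Example 3.** For stationary ergodic processes, conditional distributions can be learned in the weak topology (Algoet 1992), and optimal quantile prediction is possible (Biau and Patra 2011). Weak convergence does not determine highest density regions. Ryabko (2009) and Dębowski (2023) estimate conditional densities under conditions on the entropy rate. Sart (2014) gives Hellinger oracle inequalities for Markov chains, with the loss evaluated at the observed states.

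Neither the guarantee of Theorem 3a) for all stationary processes nor its combination with optimal volume appears in these works. Section 2 develops the density estimator, Section 3 gives the region and a lower bound, and Section 4 includes model (1) with a fixed design.

## 2. Predictive Densities

For nonnegative integrable functions, let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Then $H$ is a metric and $H^2$ is convex in each argument. For pdfs, $H^2\le\int|f-g|\le2$ and

$$\sup_B\Big|\int_B(f-g)\Big|\le H(f,g). \tag{4}$$

Stationarity is not needed in this section. Let $\mathcal F_t$ be any filtration such that $\boldsymbol y_t$ is $\mathcal F_{t+1}$-measurable and has a pdf $f_t$ given $\mathcal F_t$. Take a finite or countable list of *candidates*. Candidate $j$ supplies at time $t$ an $\mathcal F_t$-measurable pdf $g_{j,t}$ that is positive and finite everywhere. Fix weights $\pi_j>0$ with sum 1.

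Start with $w_{j,1}=\pi_j$. At time $t$, define $b_t(\boldsymbol z)>0$ for each $\boldsymbol z$ by

$$\sum_jw_{j,t}\,\xi_{j,t}(\boldsymbol z)=0\quad\text{where}\quad \xi_{j,t}=\frac{g_{j,t}-b_t}{g_{j,t}+b_t}. \tag{5}$$

The solution exists and is unique, since the sum decreases continuously and strictly from 1 to $-1$ as $b_t(\boldsymbol z)$ goes from 0 to $\infty$. The function $u\mapsto(u-b)/(u+b)$ is concave and increasing, so Jensen's inequality gives $b_t\le\sum_jw_{j,t}g_{j,t}$. Hence $0<\int b_t\le1$. Define the forecast and the new weights by

$$p_t=\frac{b_t}{\int b_t}\quad\text{and}\quad w_{j,t+1}=w_{j,t}\Big[1+\frac14\xi_{j,t}(\boldsymbol y_t)\Big]. \tag{6}$$

The new weights are positive, and they sum to 1 by (5).

Replacing the log likelihood ratio by a bounded function is the idea behind the $\rho$-estimators of Baraud, Birgé, and Sart (2017). Choosing a forecast so that the total weight cannot grow comes from defensive forecasting (Vovk, Takemura, and Shafer 2005). The product update is that of Cesa-Bianchi, Mansour, and Stoltz (2007). Together they give the following bound, which needs no condition on density ratios or entropies.

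**Theorem 1.** For every $T\ge1$ and every $j$,

$$\Big[\sum_{t=1}^TEH^2(f_t,p_t)\Big]^{1/2}\le16\Big[\sum_{t=1}^TEH^2(f_t,g_{j,t})\Big]^{1/2}+6\sqrt{\log(1/\pi_j)}.$$

**Proof.** Fix $j$ and $t$ and drop the subscripts. Let $h=H(f,g)$ and

$$V=\int(g+b)\xi^2=\int\frac{(g-b)^2}{g+b}\ge H^2(g,b).$$

Since $\int b\le1$,

$$\int g\xi=\frac12\int(g-b)+\frac V2\ge\frac V2.$$

In the $L^2$ norm, $\|\sqrt g\,\xi\|\le\sqrt V$. Since $|\xi|\le1$, it follows that $\|\sqrt f\,\xi\|\le\sqrt V+h$. Factoring $f-g=(\sqrt f-\sqrt g)(\sqrt f+\sqrt g)$ and using the Cauchy-Schwarz inequality gives $|\int(f-g)\xi|\le h(2\sqrt V+h)$. Now $\log(1+u)\ge u-u^2$ for $|u|\le1/4$, so

$$4\int f\log\Big(1+\frac\xi4\Big)\ge\frac V2-h(2\sqrt V+h)-\frac{(\sqrt V+h)^2}4=\frac{V-10h\sqrt V-5h^2}4. \tag{7}$$

Let $\ell=\log(1/\pi_j)$. Since $w_{j,T+1}\le1$,

$$\sum_{t=1}^T\log\big[1+\xi_{j,t}(\boldsymbol y_t)/4\big]\le\ell.$$

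Take expectations, conditioning the $t$th term on $\mathcal F_t$. Put $X=(\sum_tEV_t)^{1/2}$ and $Y=(\sum_tEh_t^2)^{1/2}$. Then (7) and the Cauchy-Schwarz inequality give $X^2-10XY-5Y^2\le16\ell$. Hence

$$X\le(5+\sqrt{30})Y+4\sqrt\ell.$$

To pass from $b_t$ to $p_t$, let $s=\int b_t$ and $c=\int\sqrt{g_{j,t}p_t}\in[0,1]$. Then

$$H^2(g_{j,t},b_t)=1-2c\sqrt s+s\ge1-c^2\ge1-c=\tfrac12H^2(g_{j,t},p_t).$$

Thus $H(f_t,p_t)\le h_t+\sqrt{2V_t}$. By Minkowski's inequality, the left side in the theorem is at most $Y+\sqrt2X\le16Y+6\sqrt\ell$. □

## 3. Prediction Regions for Stationary Data

This section first turns any sequence of positive predictive pdfs $\hat f_t$ into a region, and then specifies the $\hat f_t$. Let $n\ge3$ and $N=\lfloor n/3\rfloor$.

Write $\boldsymbol z'\preceq_t\boldsymbol z$ if $\hat f_t(\boldsymbol z')>\hat f_t(\boldsymbol z)$, or if the two values are equal and the first coordinates satisfy $z_1'\le z_1$. Let

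$$U_t(\boldsymbol z)=\int_{\boldsymbol z'\preceq_t\boldsymbol z}\hat f_t(\boldsymbol z')\,d\boldsymbol z'\quad\text{and}\quad A_t(u)=\{\boldsymbol z:U_t(\boldsymbol z)\le u\}.$$

Apart from the treatment of ties, $1-U_t$ is the score of Izbicki, Shimizu, and Stern (2022).

If $\boldsymbol Z$ has pdf $\hat f_t$, then $U_t(\boldsymbol Z)$ is uniform on $(0,1)$. Indeed, it is the probability integral transform of $-\hat f_t(\boldsymbol Z)$, with each atom spread uniformly by the continuous variable $Z_1$. Hence $A_t(u)$ has $\hat f_t$ mass $\min(u,1)$. Also, $\hat f_t$ is at least as large at each point of $A_t(u)$ as at each point outside it. Thus no set of the same or smaller volume has more $\hat f_t$ mass.

The level $u$ is chosen from the last $N$ cases. Start at $Q_{n+1-N}=N^{3/4}\sqrt\delta$. For $t=n+1-N,\dots,n$, compute

$$S_t=N^{3/4}\sqrt{\big(U_t(\boldsymbol y_t)-1+\delta\big)_+}\quad\text{and}\quad Q_{t+1}=\operatorname{median}(Q_t-\delta,\ S_t,\ Q_t+1-\delta). \tag{8}$$

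So $Q_t$ moves toward $S_t$, by at most $\delta$ downward or $1-\delta$ upward. Both stay in $[0,N^{3/4}\sqrt\delta]$. The prediction region is

$$\mathcal A_n=A_{n+1}(q_n)\quad\text{where}\quad q_n=1-\delta+N^{-3/2}(Q_{n+1}+1)^2. \tag{9}$$

Recursion (8) modifies the update of Gibbs and Candès (2021) in three ways. It is monotone in $Q_t$, it starts at the largest state, and the level is quadratic in the state. The first two features permit a coupling like that of Loynes (1962) for queues, which gives finite sample coverage. The third removes the effect of the conservative start quickly, as the next technical theorem shows. Stationarity is again not needed.

**Theorem 2.** Suppose that for $n+1-N\le t\le n+1$, the conditional pdf $f_t$ exists, $\hat f_t$ is $\mathcal F_t$-measurable, and $EH^2(f_t,\hat f_t)\le\varepsilon^2$. Then

$$EL_{n+1}(\mathcal A_n)\le11\varepsilon+16/\sqrt N.$$

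**Proof.** Let $H_t=H(f_t,\hat f_t)$ and $u=\min(q_n,1)$. By (4), $|F_{n+1}(\mathcal A_n)-u|\le H_{n+1}$. Also, $F_{n+1}(B)\le u+H_{n+1}$ whenever $|B|\le|\mathcal A_n|$. Hence

$$L_{n+1}(\mathcal A_n)\le(q_n-1+\delta)+3H_{n+1}. \tag{10}$$

Let $R_t=(Q_t-\delta)_+$ and $D_t=Q_{t+1}-Q_t$. Then $|D_t|\le1$ and $R_{t+1}\le(R_t+D_t)_+$, so

$$R_{t+1}^2\le R_t^2+2R_tD_t+1.$$

If $R_t>0$, then (8) gives $D_t\le I(S_t>R_t)-\delta$. The event $S_t>R_t$ says that $\boldsymbol y_t\notin A_t(1-\delta+N^{-3/2}R_t^2)$. This level is $\mathcal F_t$-measurable and at most 1, so (4) gives

$$E(R_tD_t\mid\mathcal F_t)\le R_tH_t-N^{-3/2}R_t^3.$$

Put $a_t=ER_t^2/N$ and $\beta=\varepsilon\sqrt N$. By the Cauchy-Schwarz and Jensen inequalities,

$$a_{t+1}\le a_t+\frac{2\beta\sqrt{a_t}-2a_t^{3/2}+1}N.$$

Let $K=2\beta+1$. If $a_t\ge K$, then $2\beta\sqrt{a_t}+1\le a_t^{3/2}$, and therefore

$$a_{t+1}\le a_t-a_t^{3/2}/N. \tag{11}$$

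In every case, Minkowski's inequality gives $\sqrt{a_{t+1}}\le\sqrt{a_t}+1$. So if some $a_t$ is at most $K$, then it and all later terms satisfy $\sqrt{a}\le\sqrt K+1$, because the sequence decreases while above $K$.

Otherwise every $a_t$ exceeds $K$, and (11) holds at all $N$ steps. Convexity of $a^{-1/2}$ then gives $a_{t+1}^{-1/2}\ge a_t^{-1/2}+1/(2N)$, so $\sqrt{a_{n+1}}\le2$.

In both cases $\sqrt{a_{n+1}}\le\sqrt K+1$. Since $Q_{n+1}+1\le R_{n+1}+2$,

$$E(q_n-1+\delta)\le\frac{(\sqrt K+3)^2}{\sqrt N}\le\frac{4K+12}{\sqrt N}=8\varepsilon+\frac{16}{\sqrt N}.$$

Combine this bound with (10). □

To specify $\hat f_t$, suppose that $g_{j,t}$ is a fixed measurable function of $\boldsymbol x_t$ and the previous $k_j$ cases. A candidate can be a fully specified model or an estimator fitted to those $k_j$ cases. If $k_j>N$, replace the candidate by the $N_m(\boldsymbol 0,\boldsymbol I)$ pdf. Let $p_{s,t}$ be the forecast (6) for time $t$ when the weights are started at $\pi_j$ at time $s$, and let

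$$\hat f_t=\frac1N\sum_{k=0}^{N-1}p_{t-k,t}. \tag{12}$$

This averaging over starting times follows Han, Jana, and Wu (2023), who adapted an argument of Yang and Barron (1999). The estimator $\hat f_t$ uses only $\boldsymbol x_t$ and the previous $2N-1$ cases. Hence $\mathcal A_n$ depends only on $\boldsymbol x_f$ and the training data.

One list of candidates serves for all processes. Let $\mathcal D$ be the set of finite mixtures of $N_m(\boldsymbol a,\sigma^2\boldsymbol I)$ pdfs with rational parameters and weights. This set is countable and dense among all pdfs in $L^1$, and hence in $H$. For $k\ge1$, take each coordinate of $\boldsymbol x_t$ and of the previous $k$ cases, clip it to $[-k,k]$, and round it down to a multiple of $2^{-k}$. The result is one of finitely many *patterns of order $k$*. The *universal list* consists of all maps from the patterns of order $k$ into $\mathcal D$, for all $k$. It is countable.

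**Theorem 3.** Let $\mathcal A_n$ be given by (8), (9), and (12).

a) Take any sequence of cases, and predict each of $\boldsymbol y_{n+1},\dots,\boldsymbol y_{n+T}$ from its predictors and the $n$ preceding cases. At most $\delta T+N^{3/4}$ of these responses fall outside their regions. For every stationary process,

$$P(\boldsymbol y_f\in\mathcal A_n)\ge1-\delta.$$

b) Suppose the process is stationary and has a conditional pdf. Let $h_j^2=EH^2(f_0,g_{j,0})$. Then

$$EL_{n+1}(\mathcal A_n)\le\inf_{j:\,k_j\le N}\left[176\,h_j+66\sqrt{\frac{\log(1/\pi_j)}N}\,\right]+\frac{16}{\sqrt N}. \tag{13}$$

c) Suppose the list and weights do not depend on $n$, and the list contains the universal list. Then for every stationary process with a conditional pdf,

$$P(\boldsymbol y_f\in\mathcal A_n\mid\mathcal F_{n+1})\xrightarrow{P}1-\delta\quad\text{and}\quad\frac{|\mathcal A_n|}{v_{n+1}(1-\delta)}\xrightarrow{P}1.$$

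**Proof.** a) For fixed $n$, the score $S_t$ is a function of cases $t-2N+1,\dots,t$. It therefore has the same value in every window that uses it. Let $\tilde Q_t$ follow (8) from time $n+1-N$ onward without restarting.

The region for $\boldsymbol y_t$ uses instead the value $Q_t^*$ obtained by restarting (8) at $N^{3/4}\sqrt\delta$ at time $t-N$. This starting value is at least $\tilde Q_{t-N}$, and the median in (8) is nondecreasing in $Q_t$. Hence $Q_t^*\ge\tilde Q_t$.

Let $I_t$ indicate a miss at time $t$. By (9), a miss means $S_t>Q_t^*+1$. Then $S_t>\tilde Q_t+1$, so $\tilde Q$ increases by exactly $1-\delta$. At other times it decreases by at most $\delta$. Thus $I_t-\delta\le\tilde Q_{t+1}-\tilde Q_t$, and summing gives

$$\sum_{t=n+1}^{n+T}I_t\le\delta T+N^{3/4}.$$

For a stationary process, each $I_t$ has expectation $P(\boldsymbol y_f\notin\mathcal A_n)$. Take expectations, divide by $T$, and let $T\to\infty$ with $n$ fixed.

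b) Fix $j$ with $k_j\le N$. By convexity of $H^2$, stationarity, and Theorem 1,

$$EH^2(f_t,\hat f_t)\le\frac1N\sum_{k=0}^{N-1}EH^2(f_t,p_{t-k,t})=\frac1N\sum_{k=1}^NEH^2(f_k,p_{1,k})\le\left[16h_j+6\sqrt{\frac{\log(1/\pi_j)}N}\right]^2.$$

Now apply Theorem 2.

c) Fix $\eta>0$ and an enumeration of $\mathcal D$. Let $g^*$ be the first member of $\mathcal D$ with $H(f_0,g^*)<\eta$. Then $g^*$ is $\mathcal F_0$-measurable and takes countably many values.

The finite $\sigma$-fields generated by the patterns of order $k$ at time 0 increase with $k$ and generate $\mathcal F_0$. Every event in $\mathcal F_0$ can therefore be approximated in probability by events in these $\sigma$-fields. Apply this to a finite number of the events $\{g^*=g\}$ whose total probability is close to 1. This produces a candidate $j$ in the universal list with $P(g_{j,0}\ne g^*)\le\eta^2$. Since $H^2\le2$, that candidate has $h_j^2\le3\eta^2$.

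For large $n$ we have $k_j\le N$. Since $\eta$ is arbitrary, (13) gives $EL_{n+1}(\mathcal A_n)\to0$, which proves the first limit.

By (3), for each small $\eta>0$, with probability tending to 1,

$$\frac{v_{n+1}(1-\delta-\eta)}{v_{n+1}(1-\delta)}\le\frac{|\mathcal A_n|}{v_{n+1}(1-\delta)}\le\frac{v_{n+1}(1-\delta+\eta)}{v_{n+1}(1-\delta)}.$$

By stationarity, the distributions of the two bounds do not depend on $n$. Both bounds tend to 1 almost surely as $\eta\to0$. This proves the second limit. □

Part a) counts future cases, whereas part a) of Olive's theorem counts training cases. For iid cases, the target in c) is the highest density region of $\boldsymbol y_f|\boldsymbol x_f$. Under Olive's elliptical assumptions with an iid design, it is his limiting hyperellipsoid.

The region equals $\mathbb R^m$ when $q_n\ge1$. The loss is then $\delta$, so under b) this event has probability at most $1/\delta$ times the bound (13). No nonrandomized rule with the coverage in a) can avoid returning $\mathbb R^m$ for some samples. To see this, suppose a rule never does. Choose $n$ cases arbitrarily, and then $T$ more, each with its response outside the region computed from the previous $n$ cases. Repeat this block periodically with a uniformly random starting point. The process is stationary and ergodic, and the coverage is at most $n/(n+T)$. In particular, at any fixed $n$, a bounded hyperellipsoid can have coverage arbitrarily close to 0 on stationary data.

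A marginal pdf cannot replace the conditional pdf in c). A rotation of $[0,1)$ with a uniform starting point has a marginal pdf, but the conditional coverage of any nonrandomized region is 0 or 1.

The next theorem shows that the remainder in (13) has the right order. The proof is a hypercube argument of Assouad's type.

**Theorem 4.** Let $\tau=\min(\delta,1-\delta)$, and let $d$ be an integer with $16/\tau^2\le d\le n$. There are $2^d$ pdfs such that every prediction region $A$ based on $n$ iid responses has

$$EL_{n+1}(A)\ge\frac{\tau^2}{12}\sqrt{\frac dn}$$

for at least one of these pdfs.

**Proof.** Let $\epsilon=(\tau/4)\sqrt{d/(2n)}$. Divide $[0,1]^m$ into cells $C_1,C_1',\dots,C_d,C_d'$ of equal volume. For $\sigma\in\{-1,1\}^d$, let $f_\sigma$ equal $1+\epsilon\sigma_j$ on $C_j$ and $1-\epsilon\sigma_j$ on $C_j'$.

Let $a^\pm=|A\cap\{f_\sigma=1\pm\epsilon\}|$, $W=a^+-a^-$, and $c=\int_Af_\sigma=a^++a^-+\epsilon W$. Moving volume from the low cells to the high cells gains coverage $2\epsilon\min(a^-,1/2-a^+)$. Also,

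$$2a^-=c-(1+\epsilon)W\quad\text{and}\quad1-2a^+=1-c-(1-\epsilon)W.$$

Both quantities are at least $\tau-|c-(1-\delta)|-2|W|$. Since $\epsilon\le1$, (2) gives

$$L_{n+1}(A)\ge\epsilon(\tau-2|W|).$$

Now $W=\sum_j\sigma_j\alpha_j$, where $\alpha_j=|A\cap C_j|-|A\cap C_j'|$ depends only on the data and $|\alpha_j|\le1/(2d)$. Give $\sigma$ the uniform distribution. The likelihood factors over $j$, so the $\sigma_j$ are independent given the data. Bounding the conditional standard deviation and conditional mean of $W$ gives

$$2E|W|\le d^{-1/2}+\max_jE\big|E(\sigma_j\mid\text{data})\big|.$$

The last expectation is the total variation distance between the distributions of the data given $\sigma_j=1$ and given $\sigma_j=-1$. If $\sigma$ and $\sigma'$ differ in one coordinate, then

$$H^2(f_\sigma,f_{\sigma'})=\big(2-2\sqrt{1-\epsilon^2}\big)/d\le2\epsilon^2/d.$$

By convexity of total variation, (4), and subadditivity of $H^2$ for product pdfs, the distance is at most $\epsilon\sqrt{2n/d}=\tau/4$. Hence $2E|W|\le\tau/2$. The average loss is therefore at least $\epsilon\tau/2\ge(\tau^2/12)\sqrt{d/n}$. □

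To compare with (13), make these pdfs positive by mixing each with a fraction $1/n$ of a normal pdf, and give them equal weights. The correct candidate has $h_j\le\sqrt{2/n}$, so (13) is $O(\sqrt{d/n})$. For fixed $\delta$, allowing arbitrary stationary dependence and requiring finite sample coverage thus cost only a constant factor in the worst case over lists of this size.

## 4. Three Applications

The first application is to time series. Suppose a stationary series satisfies $\boldsymbol Y_t=\boldsymbol\mu_t+\boldsymbol C_t\boldsymbol e_t$, where $\boldsymbol C_t$ is nonsingular, and $\boldsymbol e_t$ has a pdf and is independent of $\boldsymbol\mu_t$, $\boldsymbol C_t$, and the past, taken jointly. The series then has a conditional pdf, whether or not $\boldsymbol\mu_t$ and $\boldsymbol C_t$ are observed. For such innovations, Theorem 3 covers stationary causal ARMA models, invertible or not, and stationary GARCH models without moments. It also covers a sinusoid with uniform random phase plus noise, which is not mixing.

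For prediction $l$ steps ahead, take $\boldsymbol x_i=(\boldsymbol Y_{(i-1)l+1},\dots,\boldsymbol Y_{il})$ and $\boldsymbol y_i=\boldsymbol Y_{(i+1)l}$. These cases are stationary with a conditional pdf, and $\mathcal F_i$ is generated by the series up to time $il$.

The second application gives rates. Suppose the cases are stationary and lie in a unit cube, and that $f_t$ depends only on $\boldsymbol x_t$ and the previous $k$ cases. Suppose also that $\sqrt{f_t}$, as a function of all $D=(k+1)(m+p)$ variables, lies in a Hölder ball with rational smoothness $s>0$. Such a ball has an $\epsilon$-net in the supremum norm with at most $\exp(C\epsilon^{-D/s})$ members (Kolmogorov and Tikhomirov 1961).

For $\epsilon=2^{-i}$, choose a net of this order within the class, and mix each of its pdfs with a fraction $\epsilon^2$ of a normal pdf. Give the net total weight proportional to $i^{-2}$, shared equally. Taking $\epsilon$ of order $n^{-s/(2s+D)}$ in (13) gives

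$$EL_{n+1}(\mathcal A_n)=O\big(n^{-s/(2s+D)}\big)$$

uniformly over the class. This is the usual rate for estimating a density in $D$ variables from iid data, with no logarithmic factor and no mixing condition. One list can contain the universal list and these nets for all $k$, all rational $s$, and all integer radii. Hence none of these quantities needs to be known.

The third application is model (1) with a design that may be fixed or chosen adaptively. Now let $\mathcal F_t$ be generated by $\boldsymbol x_t$ and cases $1,\dots,t-1$, and let $\hat{\boldsymbol y}_t$ be any $\mathcal F_t$-measurable prediction. Run (5) and (6) on the residuals $\boldsymbol r_t=\boldsymbol y_t-\hat{\boldsymbol y}_t$, with the members of $\mathcal D$ as candidates and fixed positive weights. Replace (12) by $\hat f_t=t^{-1}\sum_{s=1}^tp_s$, and compute $\mathcal A_n$ from the residuals by (8) and (9).

**Theorem 5.** In model (1), suppose each $\boldsymbol e_t$ has the same pdf $f$ and is independent of $\mathcal F_t$, with the future case treated as case $n+1$. Suppose $\hat{\boldsymbol y}_t-\boldsymbol\mu(\boldsymbol x_t)\xrightarrow{P}\boldsymbol 0$ as $t\to\infty$, and $\hat{\boldsymbol y}_f-\boldsymbol\mu(\boldsymbol x_f)\xrightarrow{P}\boldsymbol 0$ as $n\to\infty$. Then the conditional coverage of $\hat{\boldsymbol y}_f+\mathcal A_n$ tends in probability to $1-\delta$. Its volume tends in probability to that of the $100(1-\delta)\%$ highest density region of $f$.

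**Proof.** The conditional pdf $f_t$ of $\boldsymbol r_t$ is $f$ translated by $\boldsymbol\mu(\boldsymbol x_t)-\hat{\boldsymbol y}_t$. Translation is continuous in $L^1$ and $H$ is bounded, so $EH^2(f_t,f)\to0$. The same holds for the future case. For every $g\in\mathcal D$, Theorem 1 gives

$$\limsup_{t\to\infty}\Big[\frac1t\sum_{s=1}^tEH^2(f_s,p_s)\Big]^{1/2}\le16H(f,g).$$

Since $\mathcal D$ is dense, the left side is 0. The triangle inequality and convexity give $EH^2(f,\hat f_t)\to0$, and hence $EH^2(f_t,\hat f_t)\to0$. Thus Theorem 2 applies with $\varepsilon\to0$. Minimum volumes are unchanged by translation, so (3) completes the proof. □

Theorem 5 gives conclusions b) and c) of Olive's theorem for every error density, without moments or elliptical symmetry. It requires consistent predictions along the training sequence as well as at $\boldsymbol x_f$, and it makes no finite sample claim.

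## 5. Discussion

For stationary data, a region can have guaranteed coverage at a given sample size and still reach the volume of the conditional highest density region whenever a conditional pdf exists. The proof of Theorem 3a) uses only that the score lies in $[0,1]$ and is a fixed function of a moving window. Recursion (8) therefore gives the same coverage guarantee for other scores, including a bounded increasing function of a Mahalanobis distance.

The finite sample coverage is unconditional. The conditional statements hold in probability, and almost sure convergence is not claimed. Almost sure forward estimation is impossible in general even for binary ergodic series (Györfi, Morvai, and Yakowitz 1998). Since the region can equal $\mathbb R^m$, its expected volume can be infinite. The constants in (13) were not optimized and no simulations were run. In practice, a short list of fitted models would take the place of the universal list, and parts a) and b) of Theorem 3 would still apply.
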